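# Exemplar Clustering from Shuffled Streams: One Pass Is as Good as Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the StreamGreedy algorithm of Gomes and Krause clusters a data set after a fixed number of passes, when the data are stored in random order. For every metric, one pass brings the expected $k$-medoid loss within a factor $O(\log k)$ of optimal, and within a factor 8 of the optimum for $k/2$ exemplars. We prove a matching lower bound that holds for every number of passes. The worst-case ratio after $p$ passes is therefore $\Theta(\log k)$, with constants independent of $p$.

## 1. Introduction

StreamGreedy (Gomes & Krause, 2010) summarizes a data stream by $k$ exemplars, and exchanges an exemplar for the current point whenever this helps. Its authors show that two passes find the optimum if the clusters are balanced and well separated. Otherwise their guarantee is about half of the optimal *utility*, after possibly very many passes. Utility is measured against a fixed phantom exemplar, so half of the optimal utility is compatible with an arbitrarily bad ratio for the clustering *loss*.

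Their experiments suggest that more is true: the algorithm has nearly converged after one pass. The same exchange rule underlies FasterPAM (Schubert & Rousseeuw, 2021), and similar behavior has been reported for it (Lenssen & Schubert, 2023). Existing analyses do not explain this. They either wait for an approximate local optimum, or draw candidates independently for much longer than one pass.

In this work, we determine what a fixed number of passes guarantees. We assume that the dissimilarity is a metric and that the stored order is random, as it is for i.i.d. data. The first pass then gives a logarithmic approximation, whatever the size, aspect ratio or cluster structure of the data. Later passes do not improve this in the worst case. The reason is that the exemplars can record the order during the first pass, after which the order is no longer random from the algorithm's point of view.

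## 2. Problem statement

Let $V$ be a set of $n$ points, $x_0$ a phantom exemplar, and $d$ a metric on $V\cup\{x_0\}$. Several points may share a location. Write $d(x,A)$ for the distance from $x$ to $A\cup\{x_0\}$, and put
$$L(A)=\sum_{x\in V}d(x,A),\qquad \mathrm{OPT}_j=\min_{A\subseteq V,\ |A|\le j}L(A).$$
A distant phantom gives the ordinary $k$-medoid problem. The *removal cost* of $e\in B$ is $L(B\setminus\{e\})-L(B)$.

We study StreamGreedy with one point per step, exact evaluation of $L$, and improvement threshold $\eta=0$. It starts from $A_0=\emptyset$. When $b_t$ arrives, it forms $B=A_{t-1}\cup\{b_t\}$. If $|B|>k$, it evicts a point of least removal cost, possibly $b_t$ itself. The result is $A_t$. Ties may be broken arbitrarily, and the loss never increases.

A *shuffled stream* lists $V$ in a uniformly random order and then repeats that order. Our goal is to determine
$$\mathcal R(k,p)=\sup\ \mathbb E\,L(A_{pn})/\mathrm{OPT}_k,$$
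where the supremum is over all instances with $\mathrm{OPT}_k>0$.

## 3. Examples of unbounded loss

Two examples show that a one-pass guarantee needs both of our assumptions. In each, the phantom is far from all the data.

**A sorted stream.** Take $k=3$ on the real line. Put $m^2$ points at $0$, one at each of $1,\dots,m-1$, and $m^2+m$ at $m$. Far away, put $m^2$ points at each of two locations at distance 3 from each other. The stream starts with one point from $0$ and one from each far location, followed by their remaining copies. The other points then arrive from left to right.

When $j+1$ first arrives, removing $j$ costs $m^2+j$. Removing $j+1$ costs at least $m^2+m$, and removing a far point costs $3m^2$. So one exemplar slides to $m$, and the pass ends with loss at least $m^3$, while $\mathrm{OPT}_3\le4m^2$.

**Squared distances.** Take $k=7$ in $\mathbb R^3$ with squared Euclidean dissimilarity, and let $D$ be large. Let $q_1,q_2,q_3$ be coplanar unit vectors at angles of $120^\circ$, with unit normal $e$. The data are the six points $Dq_i\pm e$, the six points $q_i\pm De$, and a remote pair at mutual distance $\sqrt D$. Then $\mathrm{OPT}_7\le24$.

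With probability $1/\binom{14}{8}$, the pair and the points $Dq_i\pm e$ arrive first. Removing $Dq_i\pm e$ then costs at least $3D$, because of the point $q_i\pm De$. So a point of the pair is evicted, at cost $D$, and does not return during the pass. The expected ratio is unbounded as $D\to\infty$.

## 4. Theoretical analysis

**The first pass.** Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 1.** *After one pass over a shuffled stream,*
$$\mathbb E\,L(A_n)\le(24H_k+4)\,\mathrm{OPT}_k .$$
*Moreover, for every $j\le k$,*
$$\mathbb E\,L(A_n)\le\frac{4(k+1)}{k+1-j}\,\mathrm{OPT}_j .$$

In particular, $\mathbb E\,L(A_n)\le8\,\mathrm{OPT}_{\lceil k/2\rceil}$. The proof, given in Appendix I, rests on three lemmas.

For $y\in V$, let $P_y$ be the set of points preceding $y$ in the first pass. Let $r_y$ be the removal cost paid when $y$ arrives, or zero if nothing is evicted. Let $\gamma_y=L(P_y)-L(P_y\cup\{y\})$ be the gain that $y$ would bring under an unlimited budget.

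**Lemma 2.** *For every order, $L(A_n)\le\sum_y\min(r_y,\gamma_y)$.*

Fix a reference set $Z$ with $|Z|\le k$. Assign each $x$ to a nearest point of $Z\cup\{x_0\}$, at distance $w(x)$. Let $C_0$ be the points assigned to the phantom. By *clusters* we mean the other nonempty classes $C_1,\dots,C_j$, with centers $z_i$ and sizes $m_i$. Let $y_i$ be the first point of $C_i$ in the stream.

**Lemma 3.** *Let $\kappa\ge0$ be a function on subsets of $V$ such that $r_y\le\kappa(P_y)$ always holds. Then*
$$\mathbb E\sum_y\min(r_y,\gamma_y)\le4L(Z)+2\,\mathbb E\sum_{i=1}^j\kappa(P_{y_i}).$$

Thus, although there are $n-k$ evictions, we pay in effect for only two per cluster. It remains to bound their price.

**Lemma 4.** *We always have $r_y\le2L(Z)/(k+1-j)$. Suppose further that exactly $u\ge1$ clusters are disjoint from $P_y$, with average size $\bar m$. Let $W$ be the $\lceil u/2\rceil$-th largest value of $w$ on $P_y$, or zero if there is none. Then*
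$$r_y\le 4L(Z)/u+4\bar mW .$$

Evictions are thus cheap while many clusters are unseen. Summing the first term over $u$ produces the harmonic number.

**Later passes.** One might expect further passes to repair the errors of the first. They need not.

**Theorem 5.** *There is a constant $c>0$ with the following property. For every sufficiently large $k$ and every $p\ge1$, there is an instance on which*
$$L(A_{pn})\ge c\log k\cdot\mathrm{OPT}_k>0$$
*with probability at least $1/4$ over the shuffle, however ties are broken. For fixed $k$, its size is polynomial in $p$.*

The construction is given in Appendix II. At the end of the first pass, a burst of outliers forces evictions that leave $\Theta(\log k)$ heavy sets of points poorly served. Serving one of these sets again would normally free a useless exemplar. This fails if, at that moment, a second poorly served set depends on the same exemplar. Two further exemplars act as a finite automaton, which records the order in the first pass and then arranges this coincidence every time. The automaton is encoded entirely in the distances, which are fixed before the shuffle.

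**Corollary 6.** *As $k\to\infty$, $\mathcal R(k,p)=\Theta(\log k)$, uniformly in $p\ge1$.*

## 5. Related Work

The exchange rule goes back to Teitz & Bart (1968). Arya et al. (2004) show that its local optima are 5-approximate. The closest earlier result is by Bhattacharya et al. (2024), who apply the rule to independent uniform candidates. They reach a constant factor after $\tilde O(n)$ steps, where the hidden factors are polylogarithmic in $n$ and the aspect ratio. Theorem 1 uses exactly $n$ steps and no independent draws. Theorem 5 shows that, when a single shuffle replaces the draws, no number of passes bounded in terms of $k$ gives a constant factor.

The two bounds in Theorem 1 have the same form as those for distance-weighted seeding (Arthur & Vassilvitskii, 2007; Aggarwal et al., 2009). Lattanzi & Sohler (2019) and Choo et al. (2020) improve such seeding to a constant factor by swaps. All of these methods control how candidates are sampled. Purpose-built streaming algorithms achieve constant factors while storing more than $k$ centers (Charikar et al., 2003). Badanidiyuru et al. (2014) observe that StreamGreedy can fail on adversarial streams for general submodular utilities.

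We use several earlier ideas:

- The first bound of Lemma 4 is due to Chrobak et al. (2006). Our trees modify their bad example for reverse greedy, along the lines of their closing remarks.
- Lemma 2 is in the spirit of the charging arguments of Chakrabarti & Kale (2015).
- Lemma 3 draws on random-order facility location (Meyerson, 2001) and on randomly shifted distances (Miller et al., 2013).
- Encoding clauses as data points is familiar from hardness proofs for swap heuristics (Brauer, 2017). Those proofs concern the time to reach a local optimum, whereas we keep the solution far from optimal on a random stream.

## 6. Conclusions

On a shuffled stream of metric data, StreamGreedy attains a $\Theta(\log k)$ worst-case ratio in its first pass, and rereading the stream does not improve the order of this guarantee. The lower bound instances are enormous and artificial, so they limit what can be proved without predicting typical behavior. We have not treated validation samples, blocks of several points, or reshuffling between passes.

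## Appendix I: Proofs for the first pass

*Proof of Lemma 2.* Let $A\subseteq P_y$ be the current set when $y$ arrives. By submodularity, $L(A)-L(A\cup\{y\})\ge\gamma_y$. The step therefore lowers the loss by at least $\max(\gamma_y-r_y,0)=\gamma_y-\min(r_y,\gamma_y)$. Sum over $y$, using $\sum_y\gamma_y=L(\emptyset)-L(V)=L(\emptyset)$. □

From now on, generate the order by independent exponential times $\tau_x$ of mean 1. Put $P(t)=\{x:\tau_x<t\}$ and $T_i=\tau_{y_i}$.

*Proof of Lemma 3.* Define $K(t)=\int_0^t\kappa(P(s))\,ds$. For a prefix $P$ of the order, let
$$\psi_P(x)=\min\Big\{d(x,x_0),\ \min_{y\in P}\big(d(x,y)+K(\tau_y)\big)\Big\},$$
and put $\Psi=\sum_x\psi_V(x)$. Call $y$ *new* if $K(\tau_y)<\psi_{P_y}(y)$.

*Points that are not new.* Fix $x$ and consider the gap $g_P=\psi_P(x)-d(x,P)$. It starts at $0$ and ends at $\psi_V(x)$. For $P=P_y$ we have $g_P\le K(\tau_y)$, so
$$\psi_{P\cup\{y\}}(x)=\min\{d(x,P)+g_P,\ d(x,y)+K(\tau_y)\}\ge d(x,P\cup\{y\})+g_P .$$
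Hence the gap never decreases.

If $y$ is not new, then $\psi_P(x)\le d(x,y)+\psi_P(y)\le d(x,y)+K(\tau_y)$. Its arrival leaves $\psi_P(x)$ unchanged, so the gap grows by exactly the decrease in $d(x,P)$. Summing over $x$ gives
$$\sum_{y\text{ not new}}\gamma_y\le\Psi. \tag{A.1}$$

*New points.* Fix $x$ and all times except $\tau_x$. Let $\bar\kappa(t)$, $\bar K(t)$ and $\bar\psi(t)$ be the values that $\kappa(P(t))$, $K(t)$ and $\psi_{P(t)}(x)$ would have if $x$ never arrived. They equal the true values for $t\le\tau_x$. Let $\sigma=\inf\{t:\bar K(t)\ge\bar\psi(t)\}$, possibly infinite.

Since $\bar K$ is nondecreasing and $\bar\psi$ is nonincreasing, $x$ can be new only if $\tau_x\le\sigma$. Therefore
$$\mathbb E\big[r_x\mathbf 1(x\text{ new})\big]\le\int_0^\sigma\bar\kappa(t)e^{-t}\,dt=\mathbb E\,\bar K(\min(\tau_x,\sigma)).$$
For $t<\min(\tau_x,\sigma)$ we have $K(t)<\psi_{P(t)}(x)$, and every $y\notin P(t)$ has $K(\tau_y)\ge K(t)$. Thus $K(t)\le\psi_V(x)$. By continuity, $\bar K(\min(\tau_x,\sigma))\le\psi_V(x)$, and so
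$$\mathbb E\sum_{x\text{ new}}r_x\le\mathbb E\Psi. \tag{A.2}$$

*Bounding $\Psi$.* On $C_0$ we have $\psi_V\le w$. For $x\in C_i$ we have $\psi_V(x)\le w(x)+w(y_i)+K(T_i)$. The point $y_i$ is uniform in $C_i$, so $m_i\mathbb E\,w(y_i)=\sum_{x\in C_i}w(x)$.

Now fix the times outside $C_i$, and let $\bar\kappa$ refer to the process without $C_i$. Since $T_i$ is exponential with rate $m_i$,
$$m_i\,\mathbb E K(T_i)=\int_0^\infty\bar\kappa(t)\,m_ie^{-m_it}\,dt=\mathbb E\,\kappa(P_{y_i}).$$
Hence $\mathbb E\Psi\le2L(Z)+\mathbb E\sum_i\kappa(P_{y_i})$. Adding (A.1) and (A.2) finishes the proof. □

*Proof of Lemma 4.* We may assume that $B=A\cup\{y\}$ has $k+1$ points. Let $\phi_i$ be a point of $B\cup\{x_0\}$ nearest to $z_i$, and let $\phi_0=z_0=x_0$. Assign each data point to a nearest point of $B\cup\{x_0\}$. For $x\in C_i$,
$$d(x,\phi_i)\le w(x)+d(z_i,B)\le d(x,B)+2w(x). \tag{A.3}$$
At least $k+1-j$ points of $B$ differ from every $\phi_i$. By (A.3), their removal costs sum to at most $2L(Z)$. This proves the first bound.

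For the second, mark $\phi_i$ only for the at most $k-u$ clusters that meet $P_y$. At least $u$ points of $A$ are unmarked. Since $A\subseteq P_y$, a set $E$ of more than $u/2$ of them satisfies $w\le W$.

Remove some $e\in E$, and consider a point $x$ assigned to it. If $x$ lies in $C_0$ or in a cluster meeting $P_y$, it loses at most $2w(x)$ by (A.3). Otherwise send $x$ to $\phi_i$, where $e\in C_i$. This point is marked or is the phantom, and (A.3) gives $d(e,\phi_i)\le2w(e)\le2W$. The removal costs over $E$ thus sum to at most $2L(Z)+2u\bar mW$. Divide by $|E|$. □

*Proof of Theorem 1.* For the second claim, take $Z$ optimal for budget $j$. Apply Lemmas 2–4 with the constant function $\kappa=2\,\mathrm{OPT}_j/(k+1-j)$.

For the first claim, take $Z$ optimal for budget $k$. Let $\kappa$ be the second bound of Lemma 4 when $u\ge1$, and $2L(Z)$ otherwise. At the times $T_i$, the count $u$ takes each value $j,\dots,1$ once. The terms $4L(Z)/u$ therefore sum to at most $4H_kL(Z)$. We show that
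$$\mathbb E\sum_i(\bar mW)(T_i)\le2H_kL(Z). \tag{A.4}$$

Rank the points by decreasing $w$, with fixed tie-breaking. Charge each nonzero term to the point $e$ that defines $W$. Fix $e$ and all times except $\tau_e$. Only clusters not containing $e$ can charge it.

For such a cluster $i$, consider the clusters $i'$ that do not contain $e$ and have $T_{i'}\ge T_i$. Let $u_i$ be their number and $\bar m_i$ their average size. Let $N_i$ count the points ranked before $e$ that arrive before $T_i$. None of these quantities depends on $\tau_e$. Cluster $i$ charges $\bar m_iw(e)$ to $e$ exactly when
$$\tau_e<T_i\quad\text{and}\quad N_i=\lceil u_i/2\rceil-1 .$$

In order of increasing $T_i$, the number $u_i$ drops by one at each step and $N_i$ does not decrease. So the second condition holds for at most two clusters. The first has probability at most $T_i$, and $\bar m_iT_i\le\max_{i':\,e\notin C_{i'}}m_{i'}T_{i'}$. This is a maximum of at most $k$ independent exponentials of mean 1, so its expectation is at most $H_k$. The expected charge to $e$ is thus at most $2H_kw(e)$, which proves (A.4).

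Hence $\mathbb E\sum_i\kappa(P_{y_i})\le12H_kL(Z)$, and Lemmas 2 and 3 give the claim. □

## Appendix II: Proof of Theorem 5

Let $h$ be the largest integer such that $N=512^{h-1}$ satisfies $N^7+4h+1\le k$. Then $h=\Theta(\log k)$. Put $U=k-4h-1=\Theta(N^7)$ and $G=N^5/4$. Throughout, $h$ is large.

### Trees

Take a complete 512-ary tree, with leaves at level 1 and the root at level $h$. *Link* each node of level $\sigma$ to the root, and to every ancestor whose level is congruent to $\sigma$ modulo $2^{\lfloor\log_2\sigma\rfloor}$. The distance between distinct nodes is the larger of their levels if they are linked, and the sum of their levels otherwise. Any distances lying between the maximum and the sum satisfy the triangle inequality.

Place $N^4256^{\ell-1}$ points at each node of level $\ell$. In the subtree of such a node, level $\sigma$ then carries $N^4512^{\ell-1}2^{1-\sigma}$ points. The whole tree has $N^5$ points at its leaves and fewer than $2N^5$ in total. Their levels sum to at most $4N^5$, so one leaf serves the tree at cost at most $6N^5$.

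**Lemma 7.** *Let $\ell<h$. Suppose $B$ holds one point at every node above level $\ell$, one at some nodes of level $\ell$, and none below. Suppose all other exemplars are at distance at least $h$ from the root and at least $2h$ from the other nodes. Counting only the loss of the tree's points, a held node of level $\ell$ has removal cost at most $8N^4512^{\ell-1}$. Every higher node has removal cost at least $16N^4512^{\ell-1}$.*

*Proof.* A node of level $\sigma\le\ell$ has a held linked ancestor with level in $(\ell,\ell+\sigma]$. When a node $a$ of level $\ell$ is removed, it therefore loses nothing unless it is in the subtree of $a$, and then it loses at most $2\sigma$. Since $\sum_\sigma2\sigma2^{1-\sigma}=8$, the first bound follows.

Now let $a$ have level $\ell+i$ with $i\ge1$. Let $J$ be the power of two in $(i,2i]$, and choose $\sigma\in[J,2J)$ congruent to $\ell+i$ modulo $J$. Then $i<\sigma<4i$.

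If $\sigma<\ell$, the level-$\sigma$ descendants of $a$ are linked to it. Their lower linked ancestors are below level $\ell$, and unlinked held nodes are at distance at least $\ell+\sigma>\ell+i$. So each of their points loses at least 1 when $a$ is removed. If $\sigma\ge\ell$, then $\ell+i<5i$, and we count the points at $a$ itself. In both cases the cost is at least $N^4512^{\ell+i-1}2^{-5i}\ge16N^4512^{\ell-1}$. □

### The data set

The parameters $\rho,M,\delta,\varepsilon$ are fixed below. The data consist of five parts.

- There are $h$ *groups*, each made of one tree and three *sites*. A site has $G$ points at mutual distance $\delta$, labelled by the bit strings of length $\log_2G$. They are at distance $h$ from their group's root. Trees and sites are called *units*.
- There are two *registers*. Each is a set of locations with $M$ points apiece. Locations are at distance $\delta$ within a register and $\rho$ across registers.
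- There are *probes*, described below.
- There are $k$ *filler* locations with $M$ points apiece, at distance $1/(kM)$ from each other and from $x_0$.
- There are $U$ single *outliers*.

Unspecified distances among groups, registers and probes equal $2h$. All other unspecified distances equal $3hn$.

### The automaton

An *event* is the arrival of a particular site point, or the first arrival of a pass in a particular tree. Each event has *test sets*. For a site point there is one per bit, consisting of the points of its site that agree with it in that bit. For a tree, the only test set is its set of non-root points.

Consider an ordering of all events that starts with a point of some site $s_0$. It determines a *plan* for the later passes. At the start of the second pass, declare $s_0$ and all trees *vacant*. Then, for $i=1,2,\dots$:

1. Let $f_i$ be the next event, in cyclic order, that belongs to a vacant unit. That unit ceases to be vacant.
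2. Look ahead to the next event of a unit that is still vacant. In its group, choose a site $s_i$ that is neither vacant nor the unit of $f_i$. Declare $s_i$ vacant.

By induction, the following holds just before each $f_i$:

$(*)$ *The group of $f_i$ has two vacant units, and every other group has one.*

Indeed, after step 1 each group has exactly one vacant unit, so $s_i$ exists. The event $f_{i+1}$ is either the one found in step 2 or an earlier event of $s_i$. In both cases it lies in the group of $s_i$.

The *states* of the automaton form a rooted tree. The recording states are the sequences of distinct events, and a child is entered by appending an event. Each complete sequence that starts with a site point *awaits* $f_1$. It is followed by a chain of states awaiting $f_2,f_3,\dots$, long enough for $p$ passes. The state awaiting $f_{i+1}$ is entered by $f_i$.

Replace each state $q$ by a path $q^1q^2q^3q^4$, and join $q^4$ to the first node of each child. Call the resulting tree $\Gamma$. Its nodes of even and odd depth are the locations of the two registers. The automaton *rests in $q$* when the exemplars in the registers are $q^3$ and $q^4$.

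### Probes

A *clause* consists of a set $S$ of group and register locations and a weight $\beta\ge0$. It is *violated* when no exemplar lies in $S$. Clauses are implemented in two ways.

- A *long* clause has $N^4$ probes. Each is at distance $2h$ from $S$, at distance $2h+\varepsilon\beta$ from the other group and register points, and at distance $2h+\delta$ from every other probe.
- A *short* clause has $S$ inside the registers, and has one probe. It is at distance $\rho$ from $S$, at distance $\rho+\varepsilon\beta$ from the other register points, and at distance $\rho+\delta$ from the other short probes.

We will have $\varepsilon\beta\le\delta$. When both registers are represented, a probe that is not itself an exemplar therefore contributes a constant to the loss, plus $\varepsilon\beta$ if its clause is violated.

Suppose each register has one exemplar. A clause can then be made *active* only at chosen nodes of one register, by adding the rest of that register to $S$. Likewise, a short clause can penalize exactly one pair of nodes. We use five kinds of clause.

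1. *Steering* clauses are long and active at nodes $q^4$.
   - Suppose $q$ is an incomplete sequence. For each site appearing in $q$, take its last recorded point. Put weight 1 on the complement, within the site, of each test set of that point.
   - Suppose $q$ awaits $f_i$. Put weight 1 on $s_i$, and weight 2 on each other site except the unit of $f_i$. Also put weight 2 on one test set of $f_i$. For $i=1$, choose this set to exclude the last recorded point of $s_0$.
2. *Progress* clauses are short. Each edge of $\Gamma$ has penalty $a\cdot(\text{height of }\Gamma-\text{depth of the edge})$.
3. *Test* clauses are long and active at nodes $q^1$. There is one for each test set of the event that enters $q$.
4. *Adjacency* clauses are short. They penalize each pair of nodes, one from each register, that is not an edge of $\Gamma$.
5. Two *start* clauses, one per register, are long. Their set consists of all site points. They are active everywhere except at the resting nodes of the empty sequence.

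Choose $a$, and then the weights of kinds 3, 4 and 5, each larger than the total weight of all probes of earlier kinds. Merge long clauses that differ only in their active nodes within one register. There are $O(h\log G)$ relevant subsets of the groups, so only $O(h^2)$ long clauses remain.

Now fix the parameters in order. Choose $\rho$ so that $\rho$ times the number of short probes equals $1/(8k)$. Choose $M>hN^5/\rho$ large enough for condition (a) below. This determines $n$. Put $\delta=\rho/n$, and choose $\varepsilon>0$ with $\varepsilon\beta\le\delta$ for all clauses.

These distances form a metric. Within a group, the root is at distance $h$ from every other location, and all distances are at most $2h$. A long probe's distances to groups, registers and probes vary by at most $\delta$. The same is true of a short probe's distances to registers and short probes. Distinct locations among all of these are at least $\delta$ apart, so triangles through probes are valid. The remaining blocks lie at constant mutual distances that are at least their diameters.

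For comparison, select all outliers, one point per register, one leaf per tree, and one point in every site but one. These are $k$ points, so
$$\mathrm{OPT}_k\le6hN^5+2hG+O(h^3N^4)\le7hN^5. \tag{B.1}$$

### Good orders

Call register and filler points *fast*, and all other points *slow*. A *round* is a stretch of fast points that visits every fast location. We require five conditions on the order.

(a) Every slow point is immediately preceded by four rounds.

(b) The last $2hN$ outliers come after all group points.

(c) Every long clause has a probe that is followed by at most $N^4/2$ outliers.

(d) The first point of every tree has level at most $h/4$.

(e) The first group point belongs to a site.

Condition (a) has probability at least $0.99$ once $M$ is a large enough polynomial in the numbers of slow points and fast locations. For fixed $k$, the tree $\Gamma$ has $O(p)$ nodes, so $n$ is polynomial in $p$.

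Conditions (b), (c) and (d) fail with probability at most
$$3hN^5\cdot\frac{2hN}{U},\qquad O(h^2)\Big(\frac U{U+N^4}\Big)^{N^4/2},\qquad O(h2^{-h/4}),$$
respectively. All three tend to zero. Condition (e) has probability at least $3G/(3G+2N^5)=3/11$. Hence all five hold with probability at least $1/4$. Fix such an order.

### The run

Call a member of $B$ *redundant* if it is a short probe, or if it shares its location, site or register with another member. Once both registers are represented, removal costs are as follows. All rows after the first refer to non-redundant points.

| Point | Removal cost |
|---|---|
| redundant | less than $1/k$ |
| filler | $1/k$ |
| long probe | between $2h$ and $2h+1$ |
| tree point | at least $N^4$ |
| site point | at least $hG-1$ |
| register point or outlier | more than $hN^5$ |

If its group's root is held, a non-redundant site point costs exactly $hG-(G-1)\delta$ plus the resulting change in clause penalties. Clause penalties total at most $n\delta<1$.

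**Start.** The first round fills the budget. During the second, redundant points are evicted as long as any exist. They must run out, because $k$ fillers and two registers cannot all be represented. From then on, each register has exactly one exemplar, and no redundant point survives a step. In the third round, the start clauses bring the automaton to rest in the empty sequence. These clauses are satisfied forever once the first site point arrives.

**Clauses remain in force.** Long probes can become exemplars during the first pass. However, outliers are never evicted, since a cheaper point is exhibited at every step below. Consider the probe given by (c). Before it arrives, it is not an exemplar. After it arrives, at most $N^4/2+4h+1<N^4$ exemplars are non-outliers. So every clause always has a probe that is not an exemplar.

**Moves of the automaton.** When a register point arrives, the cheapest eviction is one of the two points in its register. All locations of a register serve it equally well, so the clauses decide. By the choice of weights, the exemplars stay on an edge of $\Gamma$ and never move up. They move down whenever the new node violates no test clause. Hence, if exactly one child of the resting state passes its tests, the automaton rests in that child after four rounds. If none passes, it stays where it is.

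**Recording.** While at least $2hN$ outliers remain to arrive, $B$ has more non-outliers than there are tree nodes, sites and registers. So a redundant point, a filler or a probe is evicted. By (b), every tree node and every site becomes represented and stays so during this period.

When a new point of a represented site arrives, it replaces the old one. Indeed, the old point violates all steering clauses of that site, and the new point satisfies at least one. After each event, therefore, exactly one unrecorded event passes its tests. For tree events this uses (d). By (a), the automaton records that event before the next slow arrival. It thus records the entire order of events and, by (e), awaits $f_1$. It does not advance yet, because the held point of $s_0$ is the last one and not the first.

**End of the first pass.** Each remaining outlier forces one eviction, and other arrivals change no counts. Fillers go first, and then probes. By Lemma 7, each tree then loses its nodes level by level, at costs below $hG-1$, until only its root remains. A lone root has removal cost at least $hN^5=4hG$, which exceeds that of a site.

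Only $4h+1$ non-outliers can remain at the end of the pass. The last outlier therefore evicts one site, and the steering clauses select $s_0$.

**Later passes.** We show that the run follows the plan. Just before $f_i$, the exemplars are:

- all outliers and all roots;
- the two register points, resting in the state that awaits $f_i$;
- one point in each non-vacant site;
- one non-root point in each non-vacant tree, with removal cost at least $2hG$.

This holds for $i=1$. Note that a root whose group has a vacant unit has removal cost at least $hG+N^4$. Removing it displaces its own points, and moves at least $G$ other points from distance $h$ to distance $2h$.

First consider arrivals other than $f_i$. Fillers and probes are rejected. Duplicates, and further points of a represented site, cause only redundant evictions. Register points leave the automaton at rest, because the unit of $f_i$ is vacant.

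The remaining case is a second non-root point in a non-vacant tree. Removing the higher of the two costs each tree point at most twice its level, for a total of at most $8N^5<hG-1$. So one of the two is evicted. The survivor serves the tree at least as well as the previous exemplar did, so the description is preserved.

Now let $f_i$ arrive. By $(*)$, every group still has a vacant unit, so every root costs more than a site. If $f_i$ is a tree point, then by (d) it saves each leaf point at least $h/2$, so its removal cost is at least $2hG$. Hence a site is evicted, and the steering clauses make $s_i$ the unique cheapest one. The point $f_i$ is now held and passes its tests, so the automaton advances to await $f_{i+1}$. This completes the induction.

At the end of each of the $p$ passes, at least $h$ units are vacant, and each contributes at least $hG$ to the loss. By (B.1),
$$L(A_{pn})\ge\frac{h^2N^5}4\ge\frac h{28}\,\mathrm{OPT}_k .$$
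Since $h=\Theta(\log k)$, the theorem follows. □
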